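# On Pair Budgets and Overfitting: The Worst-Case Risk of LogDet Metric Learning Can Rise and Then Fall

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent risk bound for LogDet metric learning followed by a linear SVM never worsens as pair constraints are added. We show that the worst-case risk itself behaves differently. We consider hard constraints on random pairs from $n$ examples and a hard-margin SVM. The two classes are balanced, the dimension is arbitrary, and some metric of LogDet divergence at most $C\le\sqrt n$ satisfies all population constraints. Firstly, we prove that the risk is $O(C\log n/n)$ with $O(n)$ pairs, and again with at least a large multiple of $n(C+\log n)$ pairs. Secondly, when the two thresholds have ratio at most $1.1$, we prove that between suitable multiples of $n\log n$ and $nC$ pairs the worst-case risk is $C^2/n$ up to a logarithmic factor, whereas the minimax risk is $C/n$ up to the same factor. Thirdly, for such thresholds and $C=n^{3/4}$, we construct noiseless distributions on which the test error moves from nearly zero to chance level and back as pairs are added.

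## 1 Introduction

Information-theoretic metric learning (ITML) finds the Mahalanobis metric closest to a reference, in LogDet divergence, that keeps selected same-class pairs near and selected different-class pairs far (Davis et al., 2007). It has one dual variable per pair. Zhou (2021) therefore used it, followed by a linear classifier, as an example of a model that has more parameters than examples and yet does not overfit.

Anonymous (2027) analyzed this procedure through metric robustness. Their risk bound is nonincreasing in the number of pairs. Under *threshold realizability*, meaning that some metric of divergence at most $C$ satisfies all population constraints, they proved consistency with quadratically many pairs. Their consistency result fixes the dimension and $C$, and its rate is unchanged if no pairs are used. They also gave a five-point sample on which an extra constraint increases the risk, but its distribution is not threshold realizable. This leaves open how the risk depends on the number of pairs under their assumption.

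In this paper, we study the worst case over all dimensions, which leaves $C$ as the measure of complexity. For balanced classes, hard constraints, threshold ratio at most $1.1$, $1\le C\le\sqrt n$, and an SVM with hard margin or penalty at most $1/(nC)$, we obtain the following profile, with constant factors omitted.

| Number $m$ of random pairs | Lower bound | Upper bound |
|---|---|---|
| $m\lesssim n$ | $C/n$ | $C\log n/n$ |
| $n\log n\lesssim m\lesssim nC$ | $C^2/n$ | $C^2\log n/n$ |
| $m\gtrsim n(C+\log n)$ | $C/n$ | $C\log n/n$ |

Our contributions are the following.

- We prove the three upper bounds. They hold for every threshold ratio and every SVM penalty up to $1/n$, and involve neither the dimension nor the radius of the data.
- We prove the $C^2/n$ lower bound, our main result. In the middle range, learning a metric can be worse than keeping the reference metric by a factor of order $C/\log n$.
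- We show that, for threshold ratio at most $1.1$ and every SVM penalty up to $1/n$, intermediate pair budgets can produce chance-level test error with vanishing training error.

Section 2 fixes the setting, and Sections 3 and 4 state the results. Section 5 reviews earlier work and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries and Notations

For $d\times d$ matrices $A,A'\succ0$, write $q_A(v)=v^\top Av$ and
$$D_{\rm ld}(A,A')=\operatorname{tr}(AA'^{-1})-\log\det(AA'^{-1})-d .$$
After a linear change of inputs, the reference metric is $I$ and the same-class threshold is $1$. The different-class threshold is a fixed $l>1$, and $\Delta=l-1$.

For $C\ge1$, let $\mathcal P(C)$ consist of the distributions $\mu$ on $\mathbb R^d\times\{-1,+1\}$, for any $d$, that have equally likely labels and admit $A^\dagger\succ0$ with $D_{\rm ld}(A^\dagger,I)\le C$ such that two independent draws almost surely satisfy
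$$Y=Y'\ \Rightarrow\ q_{A^\dagger}(X-X')\le1,\qquad Y\ne Y'\ \Rightarrow\ q_{A^\dagger}(X-X')\ge l. \tag{1}$$
This is the population condition of Anonymous (2027). By continuity, it holds throughout the supports of the two classes.

The sample consists of $n\ge3$ independent draws $(X_i,Y_i)$. Its index pairs form a same-class pool and a different-class pool. Given $\theta\in[0,1]$, we select uniformly $\lfloor\theta N'\rfloor$ pairs from each pool, where $N'$ is the size of that pool. We call $\kappa=\theta n$ the *degree*; about $\kappa n/2$ pairs are selected.

The learned matrix $A$ is the unique minimizer of $D_{\rm ld}(A,I)$ subject to $q_A(X_i-X_j)\le1$ on selected same-class pairs and $q_A(X_i-X_j)\ge l$ on selected different-class pairs. The classifier is the sign of $w^\top A^{1/2}x+b$, where $(w,b)$ is a measurably chosen minimizer of
$$\frac1n\sum_{i=1}^n\big[1-Y_i(w^\top A^{1/2}X_i+b)\big]_++\frac\lambda2\|w\|^2 .$$
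The value $\lambda=0$ denotes the hard-margin SVM. If a class is absent, a constant classifier is used. We write $R$ for the misclassification probability. Expectations are over the sample and the selected pairs, and implicit constants may depend on $l$.

## 3 Generalization with Few or Many Pairs

In this section, we bound the risk in terms of $C$ and $n$ alone. Appendix A contains the proofs.

### 3.1 The learned margin

Let $\gamma$ be the distance between the convex hulls of the two training classes after the map $x\mapsto A^{1/2}x$.

**Lemma 3.1 (Arbitrary pairs).** *Let $\mu\in\mathcal P(C)$ and suppose both classes occur. Almost surely, every selection of pairs satisfies*
$$D_{\rm ld}(A^\dagger,A)+D_{\rm ld}(A,I)\le C,\qquad A\preceq4CI,\qquad \gamma^2\ge\Delta/(4C).$$
*If all pairs are selected, then $\gamma^2\ge\Delta$.*

A random selection of degree about $C$ already gives a constant margin.

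**Lemma 3.2 (Many pairs).** *There is $c_2=c_2(l)$ such that, for $\mu\in\mathcal P(C)$ and $\kappa\ge c_2(C+\log n)$, we have $\gamma\ge\Delta/(20\sqrt l)$ with probability $1-O(1/n)$.*

### 3.2 Risk bounds

**Theorem 3.3 (Upper bounds).** *Let $l>1$, $\mu\in\mathcal P(C)$ and $0\le\lambda\le1/n$.*

*(a) Every rule for selecting pairs, even one that depends on the inputs, has $\mathbb ER=O(C^2\log n/n)$.*

*(b) If $\kappa\le\kappa_0$, then $\mathbb ER=O(C\log n/n)$, with a constant that also depends on $\kappa_0$.*

*(c) If $\kappa\ge c_2(C+\log n)$ or $\theta=1$, then $\mathbb ER=O(C\log n/n)$.*

The two factors of $C$ in (a) have separate causes. The metric may stretch a sample-dependent direction, and a small margin may force the SVM to put a large weight on it. With few pairs, a constant fraction of the sample is not used to learn the metric, which removes the first factor. With many pairs, Lemma 3.2 removes the second.

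**Proposition 3.4 (Minimax lower bound).** *Let $1<l\le1.1$ and $1\le C\le n$. Every learning algorithm has $\mathbb ER\ge C/(8n)$ for some $\mu\in\mathcal P(C)$.*

Thus, for these thresholds, using no pairs and using all pairs are both minimax optimal up to a logarithmic factor.

## 4 Over-parameterization with Overfitting

We now show that the two factors of $C$ can occur together under random selection. Appendix B contains the proofs.

### 4.1 A lower bound for intermediate budgets

**Theorem 4.1 (Quadratic lower bound).** *There is an absolute constant $c_1>0$ with the following property. Suppose*
$$1<l\le1.1,\qquad C\le\sqrt n,\qquad 40\log n\le\kappa\le c_1C,\qquad 0\le\lambda\le\frac1{nC}.$$
*Then some finitely supported $\mu\in\mathcal P(C)$, with inputs of norm at most $2$, has $\mathbb ER\ge c_1C^2/n$.*

The distribution has order $C^2$ positive atoms, each violating a same-class constraint by order $C^{-1/2}$. Repairing one costs order $1/C$, so the budget suffices to repair them all. ITML, however, moves only the atoms it observes.

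Two rare negative examples turn this small movement into an error. When the degree is well below $C$, it is cheaper to move their partners than to move the two examples themselves. The segment joining them then passes between the moved and unmoved positive atoms, and the SVM misclassifies every unmoved atom.

**Remark 4.2 (Monotone guarantees).** Take $l,C,\lambda$ as in Theorem 4.1, with a nonempty range of degrees. Any bound on $\mathbb ER$ that is valid throughout $\mathcal P(C)$ and nonincreasing in $\kappa$ must be at least $c_1C^2/n$ for all $\kappa\le c_1C$. By Theorem 3.3(b), it is then loose by a factor $\Omega(C/\log n)$ at bounded degree. There is no conflict with Anonymous (2027), whose consistency theorem fixes $d$ and $C$ and uses a larger SVM penalty.

### 4.2 From vanishing error to chance level and back

The next result exhibits all three regimes on the same distribution.

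**Theorem 4.3 (Chance-level error).** *Let $1<l\le1.1$. There are distributions $\mu_n\in\mathcal P(n^{3/4})$, with inputs of norm at most $2$, such that the following hold for every sequence $0\le\lambda_n\le1/n$.*

*(a) If $\kappa_n=O(1)$, then $R\to0$ in probability.*

*(b) If $\log^3n\le\kappa_n\le n^{1/6}$, then $R\ge1/2-o(1)$ with probability tending to one.*

*(c) If $\kappa_n\ge2c_2n^{3/4}$, then $R\to0$ in probability.*

*Whenever both classes occur, the training error is $O(n^{-1/4})$, and it is zero if $\lambda_n=0$.*

## 5 Related Work

**Generalization of learned metrics and their classifiers.** Cao et al. (2016) bounded the generalization gap of pairwise losses. Bellet et al. (2012) and Guo & Ying (2014) gave guarantees for linear classifiers built on learned similarities. Verma & Branson (2015) proved upper and lower bounds in terms of the dimension, with norm-based refinements of the upper bounds. These works do not vary the pair budget on a fixed sample. The closest work is Anonymous (2027), whose procedure and realizability condition we adopt. Their comparison for arbitrary budgets (Proposition C.1) divides by an eigenvalue bound that is exponentially small in $C$. Lemma 3.1 instead loses a factor $4C$.

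**The number of pairs.** Clémençon et al. (2016) and Davy et al. (2026) showed that $O(n)$ sampled pairs retain the usual rate for pairwise risks. Empirically, Xu et al. (2012) found little benefit from ITML as preprocessing for kernel SVMs. Fonseca & Guidetti (2022) studied how pair density and label noise affect double descent (Belkin et al., 2019) as Siamese networks are widened. In our setting the labels are noiseless, the constraints are always feasible, and only the number of pairs changes.

**Techniques.** Davis et al. (2007) derived ITML by identifying LogDet divergence with Gaussian relative entropy. We combine this identity with Bregman's (1967) projection inequality and PAC-Bayesian margin analysis (Langford & Shawe-Taylor, 2002; Catoni, 2007). Anisotropic posteriors appear, for example, in Banerjee et al. (2020), and averaging several posterior draws goes back to Langford et al. (2001). Proposition 3.4 uses the unseen-point argument of Ehrenfeucht et al. (1989). Our optimality certificate for ITML is modeled on equilibrium stresses in rigidity theory (Connelly, 1982).

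## 6 Conclusion

For threshold ratio at most $1.1$ and $C\le\sqrt n$, we determined the worst-case risk of hard-constraint ITML with a hard-margin SVM in three ranges of the pair budget, up to one logarithmic factor. The dependence on $C$ is linear in the outer ranges and quadratic in the middle one. The constructions are high-dimensional, and their constants are not optimized. We have not determined the transitions between the ranges, or the middle range for larger threshold ratios, stronger SVM regularization, or ITML with slack variables.

## A Proofs for Section 3

### A.1 Standard facts

**The SVM.** If the hull distance is $\gamma>0$, some affine score of norm $2/\gamma$ has all training margins at least $1$. Comparison with any score of norm $K$ having this property gives, for every $\lambda\ge0$,
$$\|w\|\le K,\qquad \sum_i\big[1-Y_i(w^\top A^{1/2}X_i+b)\big]_+\le n\lambda K^2/2. \tag{2}$$

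**Change of measure.** Let $\pi$ be a fixed probability measure, and let $\Phi$ be a random function with $\mathbb E e^{\Phi(\phi)}\le1$ for every $\phi$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-\beta$, every probability measure $\pi'$ satisfies
$$\mathbb E_{\pi'}\Phi\le{\rm KL}(\pi'\|\pi)+\log(1/\beta). \tag{3}$$
For Gaussian measures,
$${\rm KL}\big(\mathcal N(\vartheta,s^2A)\,\|\,\mathcal N(0,s^2A')\big)=\tfrac12D_{\rm ld}(A,A')+\frac{\vartheta^\top A'^{-1}\vartheta}{2s^2}. \tag{4}$$

**Independent pairs.** In Lemma 3.2 and Theorem 3.3, we may assume that $n$ is large and discard events of probability $O(1/n)$. We therefore condition on labels for which each class has at least $n/4$ examples. Each pool then has at least $n^2/8$ pairs.

Give all pairs independent uniform marks in $[0,1]$, and select those with the smallest marks in each pool. Let $G_p$ be the graph of pairs with marks at most $p$, where $p\ge1/n$. By Chernoff's inequality, outside an event of probability $e^{-\Omega(n)}$, the selection is contained in $G_p$ if $\theta\le p/2$, and contains $G_p$ if $\theta\ge2p$.

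### A.2 Proof of Lemma 3.1

Direct expansion gives
$$D_{\rm ld}(A^\dagger,I)=D_{\rm ld}(A^\dagger,A)+D_{\rm ld}(A,I)+\operatorname{tr}\big((I-A^{-1})(A^\dagger-A)\big).$$
The last term is nonnegative because $A$ is optimal and $A^\dagger$ is feasible. This proves the first claim.

The divergence $D_{\rm ld}(A,A')$ is the sum of $t-\log t-1$ over the eigenvalues $t$ of $AA'^{-1}$. Each term is nonnegative and at least $t/2-1$. Divergence at most $C$ therefore forces $t\le2C+2\le4C$. Hence $A\preceq4CI$ and $A^\dagger\preceq4CA$.

Let $Z_+$ and $Z_-$ be independent random points of the two training classes, with arbitrary weights, and let $Z'_\pm$ be independent copies. Then
$$q_{A^\dagger}(\mathbb EZ_+-\mathbb EZ_-)=\mathbb Eq_{A^\dagger}(Z_+-Z_-)-\tfrac12\mathbb Eq_{A^\dagger}(Z_+-Z_+')-\tfrac12\mathbb Eq_{A^\dagger}(Z_--Z_-')\ge\Delta .$$
Together with $A^\dagger\preceq4CA$, this gives $\gamma^2\ge\Delta/(4C)$. If all pairs are selected, the same calculation applies to $A$ itself. ∎

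### A.3 Proof of Lemma 3.2

Condition on the sample and set $p=\theta/2$. We may assume that all pairs of $G_p$ are selected. For large $c_2$, Chernoff's inequality also lets us assume that all degrees of $G_p$ are at most $2pn$.

Call a pair with difference $v$ *poor* if it is same-class with $q_A(v)>1+\Delta/4$, or different-class with $q_A(v)<l-\Delta/4$.

**Every example belongs to few poor pairs.** Put $\alpha=\Delta/(720l)$. Choose an integer $r=r(l)$ with
$$\Pr\big\{|\chi_r^2/r-1|\ge\Delta/(16l)\big\}\le\alpha .$$
For $\phi=(\phi_1,\dots,\phi_r)\in(\mathbb R^d)^r$, let $\hat q(v)=r^{-1}\sum_s(\phi_s^\top v)^2$. Say that $\phi$ *flags* a pair if it is same-class with $\hat q>1+\Delta/8$, or different-class with $\hat q<l-\Delta/8$.

Let $Z_i(\phi)$ count the flagged pairs containing $i$, and let $Z'_i(\phi)$ count those in $G_p$. For fixed $\phi$,
$$\mathbb Ee^{pZ_i/2-Z_i'}=\big(e^{p/2}(1-p+p/e)\big)^{Z_i}\le1 .$$
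Apply (3) for each $i$, with $\beta=n^{-2}$, $\pi=\mathcal N(0,I)^{\otimes r}$ and $\pi'=\mathcal N(0,A)^{\otimes r}$. By (4) and Lemma 3.1, the relative entropy is at most $rC/2$.

Under $\pi'$, the variable $\hat q(v)$ has the law of $q_A(v)\chi_r^2/r$. A pair satisfying its constraint is thus flagged with probability at most $\alpha$, and a poor pair with probability at least $1/2$. If $P_i$ counts the poor pairs containing $i$, then with probability $1-O(1/n)$,
$$pP_i/4\le2\alpha pn+rC/2+2\log n\qquad\text{for all }i .$$
For large $c_2$, this gives $P_i\le9\alpha n$. Each example therefore forms poor pairs with at most a fraction $\alpha'=36\alpha=\Delta/(20l)$ of either class.

**The margin.** All distances below are measured after the map $A^{1/2}$. Since $2\alpha'<1$, any two examples of one class are within distance $\sqrt{1+\Delta/4}$ of a common example. Each class thus has diameter at most $2\sqrt l$.

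The mean squared distance from an example to its own class is at most $1+\Delta/4+4l\alpha'$. Its mean squared distance to the other class is at least $l-\Delta/4-l\alpha'$. The second bound exceeds the first by $\Delta/4$.

The difference between the mean squared distances to the two classes is an affine function. Its gradient has norm $2\rho$, where $\rho$ is the distance between the class means. Hence $\gamma\ge\Delta/(4\rho)$. The diameter bounds also give $\gamma\ge\rho-4\sqrt l$. Use the first inequality if $\rho\le5\sqrt l$, and the second otherwise. ∎

### A.4 A margin bound without a radius

**Lemma A.1.** *Let $\nu$ be the input law of one class of $\mu\in\mathcal P(C)$, and let $X_1,\dots,X_k$ be independent draws from $\nu$. Fix an integer $j\ge0$ and $A_1\succ0$ with $D_{\rm ld}(A^\dagger,A_1)\le C$. With probability at least $1-1/n$, every $(\vartheta,b)$ such that $\vartheta^\top X_i+b\ge1/2$ for all but at most $j$ indices satisfies*
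$$\nu\{x:\vartheta^\top x+b\le0\}\le\frac4k\Big(\frac C2+4\log(2k)\,\vartheta^\top A_1^{-1}\vartheta+j+1+\log n\Big).$$

*Proof.* Assume $j<k$, since otherwise the bound exceeds one. Define
$$H(\phi)=\nu\big\{x:\ \phi^\top X_i\le\phi^\top x\text{ for at most }j\text{ indices }i\big\}.$$
For fixed $\phi$, the quantile transformation shows that $H(\phi)$ is stochastically dominated by the $(j+1)$st smallest of $k$ independent uniform variables. The $t$th moment of that variable is $(j+1)_t/(k+1)_t\le(j+1)_t/k^t$, where $(\cdot)_t$ is the rising factorial. Hence
$$\mathbb Ee^{kH(\phi)/2}\le\sum_{t\ge0}\frac{(j+1)_t}{t!}2^{-t}=2^{j+1}.$$

Put $s^{-2}=8\log(2k)$, $\pi=\mathcal N(0,s^2A_1)$ and $\pi'=\mathcal N(\vartheta,s^2A^\dagger)$. By (3) and (4), with probability at least $1-1/n$, the quantity $\frac k2\mathbb E_{\pi'}H$ is at most the expression in parentheses in the lemma, for all $\vartheta$.

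Now let $x$ lie in the support of $\nu$, with $\vartheta^\top x+b\le0$. For each index with $\vartheta^\top X_i+b\ge1/2$, the variable $\phi^\top(X_i-x)$ is Gaussian under $\pi'$. Its mean is at least $1/2$, and its variance is at most $s^2$ by (1). It is therefore nonpositive with probability at most $e^{-1/(8s^2)}=1/(2k)$.

By a union bound, $x$ belongs to the set defining $H(\phi)$ with $\pi'$-probability at least $1/2$. Integrating over $x$ gives $\nu\{\vartheta^\top x+b\le0\}\le2\mathbb E_{\pi'}H$. ∎

### A.5 Proof of Theorem 3.3

By Lemma 3.1 and (2), $\|w\|^2\le16C/\Delta$ and the total hinge loss is at most $8C/\Delta$. At most $j=\lfloor16C/\Delta\rfloor$ examples therefore have margin below $1/2$. Put $\vartheta=A^{1/2}w$. We apply Lemma A.1 to both classes, reversing the signs of $\vartheta$ and $b$ for the negative class.

**Parts (a) and (c).** Take $A_1=I$ and use all $k\ge n/4$ examples of the class. Lemma 3.1 gives $\|\vartheta\|^2\le4C\|w\|^2$. This is always $O(C^2)$, which proves (a). Under the hypotheses of (c), Lemma 3.2 or the last claim of Lemma 3.1 gives $\|w\|=O(1)$ with probability $1-O(1/n)$. Then $\|\vartheta\|^2=O(C)$, which proves (c).

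**Part (b).** Put $p=2\max\{\kappa_0,1\}/n$. We may assume that the selection is contained in $G_p$. The number of isolated vertices of $G_p$ in either class has mean at least $\frac n4(1-p)^n=\Omega(n)$. Two isolation indicators have covariance $p(1-p)^{2n-3}\le p$, so the variance is $O(n)$. By Chebyshev's inequality, with probability $1-O(1/n)$, each class has $\Omega(n)$ examples that belong to no selected pair.

Condition on the labels, the marks, and the inputs of all examples in selected pairs. The matrix $A$ is now fixed, and the remaining inputs are independent draws from their classes. Lemma 3.1 allows us to apply Lemma A.1 to these inputs with $A_1=A$. Since $\vartheta^\top A^{-1}\vartheta=\|w\|^2=O(C)$, part (b) follows. ∎

### A.6 Proof of Proposition 3.4

Let $k=\lceil C\rceil$ and $d=2k+2$. Group the points $e_1/\sqrt2,\dots,e_d/\sqrt2$ into $k+1$ couples. Give each of the first $k$ couples mass $1/(2n)$ and the last couple the remaining mass, split equally within couples. Give the two points of each couple opposite labels, with independent uniform orientations, and let $y\in\{\pm1\}^d$ list the labels.

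The matrix $A^\dagger=I+\frac\Delta2yy^\top$ gives distinct points squared distance $1$ within a class and $l$ across classes. Its divergence is at most $\Delta(k+1)\le C$.

Each of the first $k$ couples is unobserved with probability at least $1/2$. On an unobserved couple, any learner has average error $1/2$. The average risk is thus at least $k/(8n)$, and some labeling attains this value. ∎

## B Proofs for Section 4

Throughout, $1<l\le1.1$. We construct a candidate metric, prove that it is the exact ITML solution on a suitable event, and bound the probability of that event.

### B.1 A family of metrics

Write an input as $(p;x)$, with *planar part* $p\in\mathbb R^2$ and *auxiliary part* $x\in\mathbb R^{d-2}$. For $L\in\mathbb R^{2\times(d-2)}$ and $Q\succ0$, define
$$F(p;x)=(p+Lx;\,Q^{1/2}x),\qquad A=F^\top F .$$
Since $F$ and $A^{1/2}$ differ by an orthogonal map, the SVM may be fitted to the images under $F$. Block multiplication gives
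$$D_{\rm ld}(A,I)=\|L\|_{\rm F}^2+D_{\rm ld}(Q,I),\qquad
A^{-1}=\begin{pmatrix}I+LQ^{-1}L^\top&-LQ^{-1}\\-Q^{-1}L^\top&Q^{-1}\end{pmatrix}. \tag{5}$$

The next lemma treats a *star*, a group of pairs with one common endpoint.

**Lemma B.1 (Stars).** *Let $\xi\in\mathbb R^2$ be a unit vector, and let $z_0,\dots,z_k$ be orthonormal auxiliary vectors, with $k\ge1$. For $0<r<a$, $s>0$ and $\beta\ge0$, put*
$$x_j=\beta z_0-sz_j,\quad v_j=(a\xi;x_j),\quad t=\frac{k\beta^2}{s^2},\quad \rho=s^2(1+t),\quad \omega=\frac{a-r}{r\rho}.$$
*Take $Q=(I+\omega\sum_{j=1}^kx_jx_j^\top)^{-1}$ and $L=-\omega r\,\xi\sum_{j=1}^kx_j^\top$. Then $Q\preceq I$ and, for $1\le j\le k$,*
$$L(sz_j)=\frac{a-r}{1+t}\,\xi,\qquad L(\beta z_0)=-\frac{t(a-r)}{1+t}\,\xi, \tag{6}$$
$$q_A(v_j)=r^2+\Big(s^2+\frac{\beta^2r}{a}\Big)\frac{r(1+t)}{a+rt}, \tag{7}$$
$$A^{-1}=I+\omega\sum_{j=1}^kv_jv_j^\top-\Lambda\,(\xi;0)(\xi;0)^\top,\qquad\Lambda=\frac{ka(a-r)}{\rho}. \tag{8}$$

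*Proof.* Let $g=\sum_jx_j$. Then $x_j^\top g=\rho$, $\|g\|^2=k\rho$, and $Q^{-1}g=(1+\omega\rho)g=(a/r)g$. Equation (6) follows from $g^\top z_j=-s$ and $g^\top z_0=k\beta$. In particular, $Fv_j$ has planar part $r\xi$.

Decompose $x_j$ into the orthogonal vectors $g/k$ and $x_j-g/k$. Their squared norms are $\rho/k$ and $s^2(1-1/k)$. The matrix $\sum_ix_ix_i^\top$ multiplies them by $\rho$ and $s^2$, respectively. Therefore
$$x_j^\top Qx_j=\frac{\rho/k}{1+\omega\rho}+\frac{s^2(1-1/k)}{1+\omega s^2}=\frac{s^2+\beta^2r/a}{1+\omega s^2}.$$
Since $1+\omega s^2=(a+rt)/(r(1+t))$, this proves (7).

Finally, $-LQ^{-1}=\omega a\,\xi g^\top$ and $LQ^{-1}L^\top=\omega^2rak\rho\,\xi\xi^\top=(\omega ka^2-\Lambda)\xi\xi^\top$. Substitution in (5) gives (8). ∎

Stars on disjoint sets of auxiliary coordinates can be combined by concatenating their matrices $L$ and taking $Q$ block diagonal. On unused coordinates, we take $L=0$ and $Q=I$. Equations (6) and (7) are unchanged. By (5), the contributions of the stars to $D_{\rm ld}(A,I)$ and to $A^{-1}-I$ add.

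### B.2 The atoms

Let $\sigma\le1/4$ be a small absolute constant, fixed in Section B.3. The construction has parameters $C,\epsilon,t_0$. We set
$$\eta=4/\sqrt C,\qquad M=\lfloor C/(8\epsilon^2)\rfloor,\qquad\text{and require}\quad25\eta\le\epsilon\le\sigma,\quad0\le t_0\le\sigma .$$
Define
$$r_0=\sqrt{1-0.36/(1+\epsilon)},\qquad a_0=(1+\epsilon)r_0,\qquad\delta=a_0-r_0\in[0.8\epsilon,\epsilon].$$

For $r\in[0,1]$ and $t\ge0$, let $G(r,t)$ be the right side of (7) with $a=1.8$, $s=\sigma$ and $\beta=\eta$. It increases in $r$, with $G(0,t)=0$, $G(1,t)>1$ and $G(r,t)\le r^2+2\sigma^2$. Thus $G(r,t)=1$ has a unique solution $r(t)\in[1-2\sigma^2,1]$.

At this solution, $\partial_rG\ge2r\ge1$ and $0\le\partial_tG\le2\sigma^2r(a-r)/a^2\le\sigma^2$. Implicit differentiation gives $|r'(t)|\le\sigma^2$. Consequently,
$$\tau(t)=\frac{t\,(1.8-r(t))}{1+t}\quad\text{satisfies}\quad\tau(0)=0,\quad|\tau'(t)|\le0.8+3\sigma^2\le1. \tag{9}$$

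Put $h=\delta/2+0.8\,\tau(t_0)$, and define the planar unit vectors
$$\xi_0=\zeta_0=(1,0),\qquad\xi_\pm=(0.8,\pm0.6),\qquad\zeta_\pm=(1,\pm\sigma)/\sqrt{1+\sigma^2}.$$
The auxiliary space has orthonormal basis $e_i$ $(i\le M)$, $e'_j$ $(j\le n^3)$ and $e''_\pm$. The negative atoms are
$$W=\big((0.15-\sqrt l)\xi_0;\,0\big),\qquad V_j=\big((h-1.44)\xi_0;\,\sigma e'_j\big),\qquad B_\pm=\big((h-1.44)\xi_0+1.8\xi_\pm;\,\eta e''_\pm\big).$$
The positive atoms are
$$T_i=(0;\,0.6e_i),\qquad U=(a_0\xi_0;\,0),\qquad O_\iota=W+(\sqrt l\,\zeta_\iota;\,0)\quad(\iota\in\{0,+,-\}).$$
All have norm at most $2$. We use two kinds of stars.

- **The $T_i$-star** is the single pair $(U,T_i)$, with $k=1$, $\beta=0$, $s=0.6$, $a=a_0$, $r=r_0$ and $\xi=\xi_0$. It uses only the coordinate $e_i$. It gives $q_A(U-T_i)=1$ and moves the planar part of $T_i$ to $\delta\xi_0$. Its coefficient in (8) is $a_0\delta/0.36\ge\epsilon$. On $e_i$, the matrix $Q$ equals $1/(1+\epsilon)$, so the divergence of this star is
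$$\frac{\delta^2}{0.36}+\log(1+\epsilon)-\frac{\epsilon}{1+\epsilon}\le\frac{\epsilon^2}{0.36}+\frac{\epsilon^2}2\le4\epsilon^2 .$$

- **The $B_\pm$-stars** consist of the pairs $(B_\pm,V_j)$, $j\in J_\pm$, for disjoint nonempty sets $J_\pm$ with
$$t_\pm:=|J_\pm|\eta^2/\sigma^2\le2\sigma .$$
Their parameters are $\beta=\eta$, $s=\sigma$, $a=1.8$, $r=r(t_\pm)$ and $\xi=\xi_\pm$. They give $q_A(B_\pm-V_j)=1$ and move the planar part of $B_\pm$ by $-\tau(t_\pm)\xi_\pm$. Their coefficients in (8) satisfy $\Lambda_\pm\le2t_\pm/\eta^2\le\sigma C/4$.

### B.3 Distances and realizability

Combine both $B_\pm$-stars with any collection of $T_i$-stars. By (6) and $Q\preceq I$, the image of each atom is within $O(\sigma)$ of the following position, with an absolute implicit constant. Here $V^\pm$ denotes $V_j$ with $j\in J_\pm$, and $V$ denotes any other $V_j$.

| Type | $T_i$ | $O_\iota$ | $U$ | $W$ | $V$ | $V^\pm$ | $B_\pm$ |
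|---|---|---|---|---|---|---|---|
| Planar | $(0,0)$ | $(0.15,0)$ | $(0.8,0)$ | $(0.15-\sqrt l,0)$ | $(-1.44,0)$ | $(-0.8,\pm0.48)$ | $(0,\pm1.08)$ |
| Auxiliary | $0.6e_i$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |

The squared distances between positions of different classes are as follows.

| | $W$ | $V$ | $V^\pm$ | $B_\pm$ |
|---|---|---|---|---|
| $T_i$ | $l-0.3\sqrt l+0.3825$ | $2.4336$ | $1.2304$ | $1.5264$ |
| $O_\iota$ | $l$ | $2.5281$ | $1.1329$ | $1.1889$ |
| $U$ | $(0.65+\sqrt l)^2$ | $5.0176$ | $2.7904$ | $1.8064$ |

Every entry exceeds $l+0.03$, except the one for $(O_\iota,W)$. That pair has a planar difference, so $q_A(O_\iota-W)=l$ exactly.

Within the positive class, the squared distances for types $T$–$T$, $T$–$O$ and $O$–$U$ are at most $0.72$, $0.3825$ and $0.4225$. Within the negative class, those for $W$–$V$, $W$–$V^\pm$, $V$–$V^\pm$ and $V^+$–$V^-$ are at most $0.35$, $0.25$, $0.64$ and $0.9216$. Positions of the same type, other than $T$, coincide.

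We fix $\sigma$ so small that the $O(\sigma)$ errors change every coordinate and every squared distance by less than $0.03$, and $\sigma<0.1$. We then have the following property.

> **(P)** Every pair of atoms satisfies its threshold, except possibly the pairs $(U,T_i)$ without a $T_i$-star and the negative pairs that contain $B_+$ or $B_-$ and belong to no star.

**Realizability.** Define $A^\dagger$ by using all $M$ of the $T_i$-stars and setting $L(\eta e''_\pm)=-1.8\xi_\pm$, with $Q=I$ on $e''_\pm$. The images of $B_\pm$ and of all $V_j$ now lie within $O(\sigma)$ of the position $V$. The same distance estimates show that every pair satisfies its threshold. By (5),
$$D_{\rm ld}(A^\dagger,I)\le4M\epsilon^2+2(1.8)^2/\eta^2\le C/2+0.405\,C\le C .$$
Every balanced distribution on these labeled atoms therefore belongs to $\mathcal P(C)$.

### B.4 The learned metric and classifier

Two atoms are *paired* if some selected pair consists of one copy of each. Let $\mathcal I=\{i:T_i\text{ is observed}\}$ and $N=|\mathcal I|$.

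**Proposition B.2.** *Let $0\le\lambda\le1/n$, and suppose the following hold.*

*(E1) $N\ge C/(\sigma\epsilon)$, and each of $B_\pm$ occurs at least $40n\lambda/\epsilon^2$ times.*

*(E2) Each observed $T_i$ is paired with $U$, and $W$ is paired with each $O_\iota$.*

*(E3) The negative atoms paired with $B_\pm$ are exactly the $V_j$ with $j\in J_\pm$, where $J_+$ and $J_-$ are disjoint and nonempty, and $|t_\pm-t_0|\le\epsilon/25$.*

*Then ITML followed by the SVM misclassifies every $T_i$ with $i\notin\mathcal I$.*

*Proof.* **The metric.** Let $A$ combine the $B_\pm$-stars with the $T_i$-stars for $i\in\mathcal I$. It is feasible by (P) and (E3). Summing (8) gives
$$A^{-1}=I+\sum_e\omega_ev_ev_e^\top-\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
\Sigma=\Lambda_0\xi_0\xi_0^\top+\Lambda_+\xi_+\xi_+^\top+\Lambda_-\xi_-\xi_-^\top .$$
Here $e$ ranges over the star pairs, each with $\omega_e>0$ and $q_A(v_e)=1$. Also, $\Lambda_0\ge N\epsilon\ge C/\sigma$.

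We next express $\Sigma$ through the pairs $(O_\iota,W)$. Put $P(x)=\begin{pmatrix}1&x\\x&x^2\end{pmatrix}$. Quadratic interpolation gives
$$P(x)=\frac{x(x+\sigma)}{2\sigma^2}P(\sigma)+\frac{x(x-\sigma)}{2\sigma^2}P(-\sigma)+\Big(1-\frac{x^2}{\sigma^2}\Big)P(0).$$
Apply this to $\xi_\pm\xi_\pm^\top=0.64\,P(\pm3/4)$. The resulting coefficients of $P(\sigma)$ and $P(-\sigma)$ in $\Sigma$ are positive. The coefficient of $P(0)$ is at least
$$\Lambda_0-0.36(\Lambda_++\Lambda_-)/\sigma^2\ge(1-0.18)\,C/\sigma>0 .$$
Hence $\Sigma=\sum_\iota\nu_\iota\,l\,\zeta_\iota\zeta_\iota^\top$ with $\nu_\iota\ge0$.

All star pairs and all pairs $(O_\iota,W)$ are selected. Every feasible $A'$ therefore satisfies
$$\operatorname{tr}\big((I-A^{-1})(A'-A)\big)=\sum_e\omega_e\big(1-q_{A'}(v_e)\big)+\sum_\iota\nu_\iota\big(q_{A'}(O_\iota-W)-l\big)\ge0 .$$
The objective is strictly convex and has gradient $I-A^{-1}$ at $A$. Thus $A$ is the ITML solution.

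**The classifier.** The planar part of $FB_\pm$ is $(h,\pm1.08)-\tau(t_\pm)\xi_\pm$. By (9), (E3) and the definition of $h$, it lies within $\epsilon/25\le\delta/20$ of
$$\big(\delta/2,\ \pm(1.08-0.6\,\tau(t_0))\big).$$
The auxiliary part of $FB_\pm$ has norm at most $\eta\le\delta/20$. The midpoint $\bar B$ of $FB_+$ and $FB_-$ is therefore within $\delta/10$ of $(\delta\xi_0/2;0)$.

Since $\epsilon^2\ge10^4/C$, condition (E1) gives $N\ge C\ge225/\epsilon^2$. The mean $\bar T$ of the points $FT_i$, $i\in\mathcal I$, is thus within $0.6/\sqrt N\le\delta/20$ of $(\delta\xi_0;0)$. Consequently,
$$\|2\bar B-\bar T\|\le\delta/4. \tag{10}$$

The first coordinate $p_1$ is at least $\delta$ on all positive training images and at most $0.55\delta$ on all negative ones. The score $5(p_1-0.8\delta)/\delta$ therefore has all margins at least $1$. By (2), the fitted score $g(v)=w^\top v+b$ has $\|w\|\le5/\delta$ and total hinge loss at most $20n\lambda/\epsilon^2$.

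By (E1), the hinge loss at each of $B_\pm$ is at most $1/2$. The average hinge loss over the $T_i$, $i\in\mathcal I$, is at most $20/(N\epsilon^2)\le1/2$. Hence $g(\bar B)\le-1/2$ and $g(\bar T)\ge1/2$. Since $g$ is affine, (10) gives
$$b=2g(\bar B)-g(\bar T)-w^\top(2\bar B-\bar T)\le-\tfrac32+\tfrac54<0 .$$

The vector $w$ lies in the span of the training images, since projecting onto that span preserves the training scores and would otherwise reduce the norm. For $i\notin\mathcal I$, the image $FT_i=(0;0.6e_i)$ is orthogonal to that span. Thus $g(FT_i)=b<0$, although $T_i$ is positive. ∎

### B.5 Proof of Theorem 4.1

We use the following properties of sampling without replacement, conditional on the sample. One given pair is selected with probability at most $\theta$. Two given pairs of one pool are both selected with probability at most $\theta^2$. Among $j$ given pairs of a pool of size $N'$, the number selected has mean in $[\theta j-1,\theta j]$ and variance at most $\theta j$. It is zero with probability at most
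$$(1-j/N')^{\lfloor\theta N'\rfloor}\le e^{1-\theta j}. \tag{11}$$

The hypotheses force $C\ge40/c_1$ and $n\ge C^2$. In this proof, $o(1)$ denotes a quantity that tends to zero with $c_1$, uniformly in the other parameters.

**The distribution.** Take $\epsilon=25\eta=100/\sqrt C$ and $t_0=\kappa\eta^2/(2\sigma^2)$. Both are at most $\sigma$ for small $c_1$, and $M=\lfloor C^2/80000\rfloor\le n/4$.

Give mass $1/n$ to each $T_i$ and to each of $B_+,B_-,W$. Divide the rest of the positive mass $1/2$ equally among $U$ and the three $O_\iota$, so that each receives at least $1/16$. Divide the rest of the negative mass equally among the $V_j$.

**The sample.** With probability $e^{-3}+o(1)$, each of $B_+,B_-,W$ occurs exactly once. Each of the following has probability $1-o(1)$:

- each of $U$ and the $O_\iota$ occurs at least $n/20$ times;
- no $V_j$ is repeated, and the number of observed $V_j$ is within $n^{2/3}$ of $n/2$;
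- $M/2\le N\le3M/4$.

The first two follow from Chebyshev's inequality and a union bound over pairs of examples. For the third, $N$ is a sum of $M$ negatively correlated indicators with mean $1-e^{-1}+o(1)$.

Fix a sample with all these properties. Condition (E1) holds, because $N$ has order $C^2$, $C/(\sigma\epsilon)$ has order $C^{3/2}$, and $40n\lambda/\epsilon^2\le1$.

**The pairs.** By (11), condition (E2) fails with probability at most $(n+3)e^{1-\kappa/20}=o(1)$. By (11) again, both $J_\pm$ are nonempty with probability $1-o(1)$.

Some pair among $B_+,B_-,W$ is selected with probability at most $3\theta=o(1)$. Some $V_j$ is paired with both $B_+$ and $B_-$ with probability at most $n\theta^2\le c_1^2$.

The remaining requirement $|t_\pm-t_0|\le\epsilon/25$ is equivalent to
$$\big||J_\pm|-\kappa/2\big|\le\sigma^2\sqrt C/4 .$$
The mean of $|J_\pm|$ is within $1+\theta n^{2/3}\le1+C^{1/3}$ of $\kappa/2$, and its variance is at most $\kappa\le c_1C$. By Chebyshev's inequality, this requirement also holds with probability $1-o(1)$.

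For small $c_1$, conditions (E1)–(E3) and $N\le3M/4$ thus hold together with probability at least $0.04$. Proposition B.2 then gives $R\ge M/(4n)$. Hence $\mathbb ER\ge M/(100n)\ge c_1C^2/n$, after decreasing $c_1$ if necessary. ∎

### B.6 Proof of Theorem 4.3

It suffices to define $\mu_n$ for large $n$. Take $C=n^{3/4}$, $\epsilon=n^{-1/7}$ and $t_0=0$. Then $25\eta\le\epsilon\le\sigma$ and $M\sim n^{29/28}/8$.

Give mass $1/\log n$ to each of $U$ and the $O_\iota$, and mass $n^{-0.7}$ to each of $B_+,B_-,W$. Spread the remaining positive mass uniformly over the $T_i$, and the remaining negative mass uniformly over the $V_j$. This distribution depends on neither $\kappa_n$ nor $\lambda_n$.

Parts (a) and (c) follow from Theorem 3.3. The claim about training error follows from (2) and Lemma 3.1.

For (b), the following hold with probability tending to one:

- each of $B_+,B_-,W$ occurs between $n^{0.3}/2$ and $2n^{0.3}$ times;
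- each of $U$ and the $O_\iota$ occurs at least $n/(2\log n)$ times;
- no $V_j$ is repeated, and $N\ge n/4$.

For the last claim, $(1/2-o(1))n$ examples are of type $T$, and the expected number of coinciding pairs among them is at most $n^2/M=o(n)$. Condition (E1) follows because $C/\epsilon=n^{25/28}$ and $n\lambda_n/\epsilon^2\le n^{2/7}=o(n^{0.3})$.

Fix such a sample. By (11), condition (E2) fails with probability at most $(n+3)e^{1-\kappa_n/(2\log n)}\to0$, and both $J_\pm$ are nonempty with probability tending to one.

Since $\theta\le n^{-5/6}$, some pair among the copies of $B_+,B_-,W$ is selected with probability $O(n^{0.6}\theta)\to0$. Some $V_j$ is paired with both $B_+$ and $B_-$ with probability $O(n^{1.6}\theta^2)\to0$.

Finally, $\mathbb E|J_\pm|\le2n^{0.3}\kappa_n\le2n^{7/15}$. The requirement $t_\pm\le\epsilon/25$ permits $|J_\pm|$ up to $\sigma^2n^{17/28}/400$, so Markov's inequality completes the proof of (E3).

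Proposition B.2 now gives, with probability tending to one,
$$R\ge\Big(\frac12-\frac4{\log n}\Big)\Big(1-\frac nM\Big)=\frac12-o(1).\qquad∎$$
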